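# Observable error bounds for de-biased robust M-estimators with convex penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellec, Shen and Zhang proved that de-biased robust M-estimators are asymptotically normal outside an unknown set of coordinates, assuming among other things a strongly convex penalty and a bounded risk. This paper asks whether the fit itself shows which of the resulting confidence intervals can be trusted. Two observed numbers suffice: the residual degrees of freedom $\hat m$, and the bias correction $B_j$ measured in standard errors. Under Gaussian design, the probability that the nominal $1-\alpha$ interval misses $\beta_j$ while $\hat m\ge m$ and $|B_j|\le b$ is at most $\alpha+Cb/\sqrt m$ for all $m,b\ge1$. The constant $C$ is absolute. The bound holds for every coordinate, sample size, dimension and convex penalty, and for every convex loss with Lipschitz derivative. The rate $b/\sqrt m$ is optimal.

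A logarithmic modification of the pivot satisfies an exact sub-Gaussian inequality. It yields closed-form simultaneous intervals, computed from one fit, with guaranteed coverage at every sample size. The upper bounds follow from an injective change of variables in one column of the design.

## 1. Introduction

### 1.1 Robust inference and residual degrees of freedom

Since Student [16], users of least squares have been able to tell from a fit whether normal quantiles are adequate. In the linear model $y=X\beta+\varepsilon$ with $X\in\mathbb R^{n\times p}$ and Gaussian noise, the law of a $t$-statistic depends only on $n-p$. Inference for the M-estimators of Huber [13] rests instead on limit theorems, which were extended to $p/n\to\gamma<1$ in [10, 11]. With a penalty, the estimator

$$\hat\beta\in\operatorname*{argmin}_{v\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho(y_i-x_i^\top v)+g(v)\tag{1.1}$$

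must also be de-biased, as was done for the Lasso in [14, 18, 20].

Let the rows $x_i$ be iid $N(0,\Sigma)$ and write $\Omega=\Sigma^{-1}$, $\psi=\rho'(y-X\hat\beta)\in\mathbb R^n$ and $V=\partial\psi/\partial y$. Bellec, Shen and Zhang [4] proved that

$$\xi_j=\frac{e_j^\top\Sigma^{-1}X^\top\psi+\operatorname{tr}[V]\,(\hat\beta_j-\beta_j)}{\Omega_{jj}^{1/2}\,\|\psi\|}\ \to^d\ N(0,1)\tag{1.2}$$

for all but a few coordinates $j$. They assume that $g$ is strongly convex, that $\rho'$ is Lipschitz with $\rho''+(\rho')^2$ bounded away from zero, and that $p/n$, $\|\Sigma^{\pm1}\|_{op}$ and the risk of $\hat\beta$ are bounded. The exceptional coordinates are defined by expectations that the statistician cannot compute.

For the Huber loss, $\operatorname{tr}V=\hat n-\widehat{\mathsf{df}}$, the number of residuals in the quadratic zone minus the degrees of freedom. The simulations of [4] include the Huber Lasso, which their theorem does not cover, and tuning parameters for which $\hat n-\widehat{\mathsf{df}}$ is close to zero. They suggest the question studied here: *can one decide from the fit whether (1.2) is accurate at a given coordinate, with $\hat n-\widehat{\mathsf{df}}$ in the role of $n-p$?*

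Related results also impose conditions on the unknown regression problem. For the square loss, Bellec and Zhang [5] prove normality in most directions for any convex penalty if $\gamma<1$. For $\gamma\ge1$ they treat strongly convex penalties and, under further conditions, the Lasso and group Lasso. They also show that the variance can be inflated in other directions. Celentano, Montanari and Wei [8] obtain coverage on average over coordinates for the Lasso, given bounds on the solution of a fixed-point system. Unpenalized robust estimators are studied in [3]. For single-index models, Bellec [2] treats strongly convex or absent penalties, and conjectures that strong convexity can be replaced by bounds in probability on the relevant quantities. Exact tests exist through resampling [7] or refitting under each hypothesized value [8], but they do not describe the pivot (1.2).

### 1.2 Contributions

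1. We bound the error in (1.2), for each coordinate, by an absolute constant times $b/\sqrt m$ on an observable event (Theorem 2.1). No strong convexity, sparsity, risk bound or relation between $n$ and $p$ is assumed. A second form of the bound remains accurate in the tails.

2. The rate $b/\sqrt m$ cannot be improved anywhere in the range $1\le b\le\sqrt m$ (Theorem 2.2).

3. If $p\gtrsim n$ and $\Sigma$ is well conditioned, divergence of the residual degrees of freedom at any speed implies (1.2) for almost all coordinates. Bounds in probability on the error and on $\|\psi\|$ also suffice (Corollary 2.3). For this pivot, the latter is the linear-model analogue of the conjecture in [2].

4. We give explicit simultaneous intervals with finite-sample coverage (Theorem 2.4). They need no refitting or randomization.

The proofs use no Stein formula. We move the column of interest a fixed distance along $\psi/\|\psi\|$, and show that this map is injective on an explicit set, with a Jacobian determinant that can be read from $V$. The determinant computation uses an invariance found in [4, Proposition C.4(iv)]. Nonlinear Gaussian changes of variables are classical [15], and determinants of the same form occur in tube formulae [17]. Jacobians of optimality conditions were used to find the density of the Lasso in [21].

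## 2. Model and main results

### 2.1 Model and assumptions

We observe $y=X\beta+\varepsilon$ with deterministic $\beta$, and $\hat\beta$ is given by (1.1).

**Assumption 2.1.** The loss $\rho$ is convex and $\rho'$ is $L$-Lipschitz, with $L>0$. The penalty $g:\mathbb R^p\to(-\infty,+\infty]$ is convex, proper and lower semicontinuous.

**Assumption 2.2.** The rows of $X$ are iid $N(0,\Sigma)$ with $\Sigma$ invertible. The noise is independent of $X$ and has a density on $\mathbb R^n$.

**Assumption 2.3.** Almost surely, the set of minimizers in (1.1) is nonempty and bounded, and $\psi\ne0$.

Constraints and smooth $\delta$-insensitive losses are allowed, and the noise needs no moments. Assumption 2.3 only makes (1.2) meaningful. Without it, the proofs of Theorems 2.1 and 2.4 give the same bounds restricted to the event it describes. By Lemma B.2, almost surely $\hat\beta$ is unique and $V$ exists, is symmetric and satisfies $0\preceq V\preceq LI_n$. As in [4], $\Sigma$ is known.

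### 2.2 Notation

Let $h=\hat\beta-\beta$, $u=\psi/\|\psi\|$ and $z_j=\Omega_{jj}^{-1/2}X\Sigma^{-1}e_j\sim N(0,I_n)$. Define

$$\hat m=\frac{\operatorname{tr}V}{L},\qquad B_j=z_j^\top u,\qquad c_j=\frac{L\,h_j}{\Omega_{jj}^{1/2}\|\psi\|},\qquad\text{so that}\qquad \xi_j=B_j+\hat m\,c_j .$$

With $\mathrm{se}_j=\Omega_{jj}^{1/2}\|\psi\|/\operatorname{tr}V$, the interval of [4] with critical value $q$ has endpoints $\hat\beta_j+\mathrm{se}_j(B_j\pm q)$. Both $\hat m$ and $B_j$ are observable.

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and set $d_j=\sup_q|\mathbb P(\xi_j\le q)-\Phi(q)|$. The letters $C,c_0$ denote positive absolute constants that may change from line to line.

### 2.3 Main result

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. Fix $j\in[p]$, $m\ge1$ and $b\ge1$, and let*

$$\mathcal E_j=\{|B_j|\le b\}\cap\{\hat m\ge m\ \text{ or }\ |c_j|\le b/m\}.$$

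*(i) For every $q\in\mathbb R$,*

$$\mathbb P(\xi_j\ge q,\ \mathcal E_j)\le\bar\Phi(q)+Cb/\sqrt m .$$

*(ii) If $40(1+|q|)(b+|q|)\le\sqrt m$, then*

$$\mathbb P\Big(\xi_j\ge q+\frac{18(b+|q|)}{\sqrt m},\ \mathcal E_j\Big)\le\bar\Phi(q).$$

*Both bounds also hold for $-\xi_j$. In particular, $d_j\le Cb/\sqrt m+\mathbb P(\mathcal E_j^c)$.*

The proof is in Appendix A, where the numerical constants are not optimized.

Suppose that $m$ and $b$ are fixed in advance, and that the nominal $1-\alpha$ interval is reported only if $\hat m\ge m$ and $|B_j|\le b$. By (i), the probability of reporting an interval that misses $\beta_j$ is at most $\alpha+Cb/\sqrt m$, whatever the regression problem. Part (ii) has no additive error, so it can be combined with a Bonferroni correction. The alternative $|c_j|\le b/m$ is not observable and is included for Corollary 2.3.

**Theorem 2.2.** *For all $1\le b\le\sqrt m$, there is a problem satisfying Assumptions 2.1–2.3, with the square loss, $\Sigma=I_p$ and standard normal noise, in which*

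$$\mathbb P\big(\xi_1\ge0,\ \hat m\ge m,\ |B_1|\le b\big)\ge\tfrac12+c_0\,b/\sqrt m .$$

Thus the two diagnostics guarantee a vanishing error exactly when $m/b^2\to\infty$. The proof, in Appendix C, uses a penalty built for the purpose. Particular penalties may have smaller errors.

Few coordinates can have a large $|B_j|$. To state the consequence, let $\kappa=\|\Sigma\|_{op}\|\Sigma^{-1}\|_{op}$ and

$$\hat M=\max\Big\{\hat m,\ \frac{\sqrt n\,\|\psi\|}{L\|\Sigma^{1/2}h\|}\Big\}.$$

**Corollary 2.3.** *Let Assumptions 2.1–2.3 hold.*

*(i) For every $m\ge1$,*

$$\frac1p\sum_{j=1}^pd_j\le C\Big(\frac{\kappa(1+n/p)}{m}\Big)^{1/3}+\mathbb P(\hat M<m).$$

*(ii) Suppose that $\kappa$ and $p/n$ are bounded and $n/\hat M=O_{\mathbb P}(1)$ as $n\to\infty$. For any $a_n\to\infty$, there are sets $J_n\subseteq[p]$ omitting at most $a_n$ coordinates such that $\max_{j\in J_n}d_j\to0$.*

Under the assumptions of [4], their Lemmas A.2 and C.1 give $n/\hat M=O_{\mathbb P}(1)$. Part (ii) therefore recovers (1.2) in their setting.

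*Proof.* Since $\Omega_{jj}\ge1/\|\Sigma\|_{op}$,

$$\sum_jB_j^2\le\kappa\|X\Sigma^{-1/2}\|_{op}^2,\qquad\sum_jc_j^2\le\kappa L^2\|\Sigma^{1/2}h\|^2/\|\psi\|^2 .$$

By [4, Lemma C.1], $\mathbb E\|X\Sigma^{-1/2}\|_{op}^2\le(\sqrt n+\sqrt p)^2+1$, so the first sum has expectation at most $3\kappa(n+p)$. The second sum is at most $\kappa n/m^2$ when $\hat m<m\le\hat M$. Hence $\pi_j=\mathbb P(\mathcal E_j^c,\ \hat M\ge m)$ satisfies

$$\sum_j\pi_j\le4\kappa(n+p)/b^2,\qquad d_j\le Cb/\sqrt m+\pi_j+\mathbb P(\hat M<m).$$

For (i), take $b^3=\kappa(1+n/p)\sqrt m$. For (ii), we may assume $1\le a_n\le n$. Take $b=\sqrt n\,a_n^{-1/4}$ and $m=na_n^{-1/4}$. Then $b/\sqrt m=a_n^{-1/8}$, and $\pi_j=O(a_n^{-1/2})$ for all but $a_n$ coordinates. ∎

### 2.4 Finite-sample confidence intervals

Let $\hat m_\circ=\hat m-u^\top Vu/L$. This quantity is observable, nonnegative and lies in $[\hat m-1,\hat m]$. For $\theta>0$ set

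$$S_{j,\theta}=B_j+\frac{\hat m_\circ}{\theta}\log(1+\theta c_j),$$

with $S_{j,\theta}=-\infty$ if $1+\theta c_j\le0$.

**Theorem 2.4.** *Under Assumptions 2.1–2.3, for every $j\in[p]$ and $\theta>0$,*

$$\mathbb E\exp(\theta S_{j,\theta})\le\exp(\theta^2/2).\tag{2.1}$$

*Consequently the interval with endpoints*

$$\hat\beta_j\pm\frac{\Omega_{jj}^{1/2}\|\psi\|}{L\theta}\Big[\exp\Big(\frac{\theta(\theta\pm B_j)}{\hat m_\circ}\Big)-1\Big]\tag{2.2}$$

*contains $\beta_j$ with probability at least $1-2e^{-\theta^2/2}$. The two signs are taken equal, and the interval is $\mathbb R$ if $\hat m_\circ=0$.*

The proof is in Appendix B. With $\theta=\sqrt{2\log(2p/\alpha)}$, the $p$ intervals cover simultaneously with probability at least $1-\alpha$, exceptional coordinates included. If $\theta^2+B_j^2=o(\hat m)$, the length of (2.2) is $(2+o(1))\,\theta\,\mathrm{se}_j$. As $p\to\infty$, this matches to first order the Bonferroni interval one would use if $\xi_j$ were exactly normal.

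### 2.5 Example

Consider the Huber Lasso, with $\rho'(x)=\max(-\sigma,\min(x,\sigma))$ and $g=\lambda\|\cdot\|_1$, where $\sigma,\lambda>0$. Here $L=1$. Assumption 2.3 holds because $g$ is coercive and $\psi=0$ forces $y=0$.

**Corollary 2.5.** *Let Assumption 2.2 hold with $p\asymp n$ and $\|\Sigma^{\pm1}\|_{op}=O(1)$, and suppose that $\|h\|=O_{\mathbb P}(1)$. If $n\sigma\to\infty$ and $n^{3/2}\lambda\to\infty$, then $p^{-1}\sum_jd_j\to0$. If $\sigma$ and $\sqrt n\lambda$ are bounded away from zero, the conclusion of Corollary 2.3(ii) holds.*

*Proof.* By the KKT conditions, $\psi$ is the projection of $y$ onto the polytope $\{w:\|w\|_\infty\le\sigma,\ \|X^\top w\|_\infty\le n\lambda\}$. Suppose that $k_1$ constraints of the first kind and $k_2$ of the second are active at $\psi$. The projection commutes with small translations orthogonal to their normals, so $\hat m\ge n-k_1-k_2$.

If $\hat m<n/2$, then $k_1$ or $k_2$ exceeds $n/4$, and $\|\psi\|\ge\frac12\sqrt n\min(\sigma,n\lambda/\|X\|_{op})$. Hence $\min(n,n\sigma,n^{3/2}\lambda)/\hat M=O_{\mathbb P}(1)$, and Corollary 2.3 applies. ∎

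## Appendix A. Proof of the main result

We drop the index $j$. Replacing $(X,\beta,g)$ by $(-X,-\beta,g(-\,\cdot))$ preserves the assumptions, $\psi$ and $V$, and changes the signs of $B$, $c$ and $\xi$. It therefore suffices to treat upper tails.

### A.1 Supporting proposition

The proof uses (2.1) and the following bound. Both are established in Appendix B.

**Proposition A.1.** *For $b\ge0$ and $\theta>|q|$,*

$$\mathbb P\big(|B|\le b,\ S_\theta\ge q+2\theta(b+|q|)|c|\big)\le\bar\Phi(q)+\frac{2\theta}{\theta^2-q^2}\,\varphi(q).$$

### A.2 Proof of Theorem 2.1

*Part (ii).* Put

$$a=b+|q|,\qquad\delta=a/\sqrt m,\qquad\theta=1/(2\delta),\qquad q_1=q+6\delta .$$

The hypothesis reads $(1+|q|)\delta\le1/40$. It implies $\sqrt m\ge40$, $|q_1|\le1+|q|$ and $|q_1|/\theta\le1/20$. Let $\zeta=\xi-q$, and split the event $\mathcal E\cap\{\zeta\ge18\delta\}$ according to whether $c\le\delta$.

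Suppose first that $c\le\delta$. We have $\hat m|c|=|\xi-B|\le a+\zeta$, so either alternative in $\mathcal E$ gives $|c|\le(a+\zeta)/m$. If $c<0$, then $\hat m|c|=B-\xi\le a$, so $|c|\le a/m\le\delta$. Thus $\theta|c|\le1/2$ whatever the sign of $c$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$S_\theta\ge\xi-|c|-\theta\hat mc^2\ge q+\zeta/2-(1+\theta a)|c| .$$

Using $\theta a=\sqrt m/2$ and $7+\frac32\sqrt m\le2\sqrt m$, we get

$$S_\theta-q_1-2\theta(b+|q_1|)|c|\ \ge\ \frac\zeta2-6\delta-(7+3\theta a)|c|\ \ge\ \frac{9\zeta}{20}-8\delta\ \ge\ 0 .$$

By Proposition A.1 at $q_1$, this case has probability at most $\bar\Phi(q_1)+4.1\,\delta\varphi(q_1)$.

Suppose next that $c>\delta$. As $\delta\ge b/m$, the event $\mathcal E$ forces $\hat m\ge m$. Since $\theta\le\theta b\le\sqrt m/2$,

$$\theta S_\theta-\theta^2/2\ge(m-1)\log(3/2)-\sqrt m/2-m/8\ge m/4 .$$

By (2.1), this case has probability at most $e^{-m/4}$. That is at most $\delta\varphi(q_1)$, because $\delta\ge m^{-1/2}$, $q_1^2\le\sqrt m/40$ and $m\ge1600$.

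Finally, $\varphi\ge\varphi(q_1)e^{-6\delta|q|}$ on $[q,q_1]$. Therefore

$$\bar\Phi(q)-\bar\Phi(q_1)\ge6e^{-0.15}\delta\varphi(q_1)\ge5.1\,\delta\varphi(q_1),$$

which absorbs both error terms.

*Part (i).* Let $\eta=b/\sqrt m$, which we may assume is below a small absolute constant. Let $G(x)=\mathbb P(\xi\ge x,\ \mathcal E)$ and $q_0=(40\eta)^{-1/2}-1$. For $|q|\le q_0$, set $x=q+18\eta(1+|q|)\in[q,q+1]$. Since $b+|q|\le b(1+|q|)$, part (ii) gives

$$G(x)\le\bar\Phi(q)\le\bar\Phi(x)+18\eta(1+|q|)\sup_{[q,q+1]}\varphi\le\bar\Phi(x)+C\eta .$$

These values of $x$ cover $[1-q_0,q_0]$. The remaining values follow from the monotonicity of $G$, from $G\le1$, and from $\bar\Phi(q_0-1)\le C\eta$. ∎

## Appendix B. A change of variables in one column

### B.1 The optimal value

The matrix $X_0=X-\Omega_{jj}^{-1/2}ze_j^\top$ is uncorrelated with $z=z_j$, hence independent of it. Fix $X_0$. With $t=\Omega_{jj}^{-1/2}h_j$, the residual vector is $r=\varepsilon-X_0h-tz$. Define

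$$F(\varepsilon,z)=\inf_{h\in\mathbb R^p}\Big\{\sum_{i=1}^n\rho(r_i)+ng(\beta+h)\Big\},$$

and let $U\subseteq\mathbb R^{2n}$ be the set of $(\varepsilon,z)$ where the minimizers form a nonempty bounded set. Tildes mark quantities computed at a second point.

**Lemma B.1.** *For any two points of $U$ and any minimizers at these points,*

$$F(\varepsilon,z)\ge F(\tilde\varepsilon,\tilde z)+\tilde\psi^\top\big(\varepsilon-\tilde\varepsilon-t(z-\tilde z)\big)+\frac{\|\psi-\tilde\psi\|^2}{2L}.\tag{B.1}$$

*If $\varepsilon=\tilde\varepsilon$, both $\psi$ and $\tilde\psi$ are nonzero, and $F(\varepsilon,z)\le F(\varepsilon,\tilde z)$, then*

$$1-u^\top\tilde u\le c\ \tilde u^\top(z-\tilde z).\tag{B.2}$$

Inequality (B.1) is a one-sided counterpart of [4, Proposition C.4(i)]. Retaining $F$ allows (B.2) to involve $c$ at only one of the two points.

*Proof.* Since $\rho$ is convex with $L$-Lipschitz derivative,

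$$\sum_i\rho(r_i)\ge\sum_i\rho(\tilde r_i)+\tilde\psi^\top(r-\tilde r)+\|\psi-\tilde\psi\|^2/(2L).$$

The KKT condition $\tilde X^\top\tilde\psi\in n\,\partial g(\beta+\tilde h)$ gives $ng(\beta+h)\ge ng(\beta+\tilde h)+\tilde\psi^\top\tilde X(h-\tilde h)$. Add the two inequalities and use

$$r-\tilde r+\tilde X(h-\tilde h)=\varepsilon-\tilde\varepsilon-t(z-\tilde z)$$

to obtain (B.1). Then (B.2) follows from $\|\psi-\tilde\psi\|^2\ge2\|\psi\|\|\tilde\psi\|(1-u^\top\tilde u)$. ∎

Taking the two points equal shows that $\psi$ does not depend on the choice of minimizer.

**Lemma B.2.** *The set $U$ is open. At almost every point of $U$, the map $(\varepsilon,z)\mapsto\psi$ is differentiable, $t\psi$ does not depend on the minimizer, and $V=\partial\psi/\partial\varepsilon$ is symmetric with $0\preceq V\preceq LI_n$. Moreover,*

$$(\partial\psi/\partial z)\,w=-t\,Vw\qquad\text{for all }w\perp\psi.\tag{B.3}$$

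*Proof.* At a point of $U$, choose an open ball that is centered at a minimizer and contains all minimizers. By lower semicontinuity, the infimum of the objective on the boundary sphere exceeds its value at the center. The loss term is continuous, so this remains true for nearby $(\varepsilon,z)$. By convexity, minimizers at these nearby points exist and lie in the same ball. Thus $U$ is open.

Locally, $F$ is then an infimum of functions of $(\varepsilon,z)$ whose gradients have a common Lipschitz constant $K$. Hence $K\|\cdot\|^2/2-F$ is locally convex, and every minimizer gives it the subgradient $K(\varepsilon,z)-(\psi,-t\psi)$.

By Alexandrov's theorem [19, Theorem 14.25], a convex function $f$ satisfies, at almost every $x$,

$$\partial f(x+w)=\nabla f(x)+Hw+o(\|w\|)$$

for a symmetric matrix $H$. This gives the differentiability of $\psi$, the uniqueness of $t\psi$ and the symmetry of $V$.

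Adding (B.1) to its version with the points exchanged, for $z=\tilde z$, gives $\|\psi-\tilde\psi\|^2\le L(\psi-\tilde\psi)^\top(\varepsilon-\tilde\varepsilon)$. Hence $V^2\preceq LV$, that is, $0\preceq V\preceq LI_n$.

Finally, as observed in [4], moving to $(\varepsilon+tw,z+w)$ with $w\perp\psi$ and $h$ fixed changes neither $r$ nor $X^\top\psi$. So $h$ remains a minimizer and $\psi$ is unchanged. Differentiating in this direction gives (B.3). ∎

### B.2 The change of variables

Condition on $(X_0,\varepsilon)$, so that $z\sim N(0,I_n)$. Let $D$ be the set of $z$ such that $(\varepsilon,z)\in U$, the conclusions of Lemma B.2 hold, and $\psi\neq0$. By Fubini's theorem and Assumptions 2.2 and 2.3, $D$ has full measure almost surely.

**Lemma B.3.** *Let $\theta>0$ and $w\in\mathbb R^n$, and define $T(z)=z-\theta(u(z)-w)$. For every measurable $k\ge0$,*

$$\int_{D\cap\{1+\theta c>0\}}(1+\theta c)^{\hat m_\circ}\,k(T(z))\,dz\le\int_{\mathbb R^n}k(z)\,dz .$$

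*Proof.* We first show that $T$ is injective on the domain of integration. Suppose $T(z)=T(\tilde z)$, with the points labeled so that $F(\varepsilon,z)\le F(\varepsilon,\tilde z)$. Then $z-\tilde z=\theta(u-\tilde u)$, and (B.2) becomes

$$(1+\theta c)(1-u^\top\tilde u)\le0 .$$

Hence $u=\tilde u$ and $z=\tilde z$.

Let $P=I_n-uu^\top$ and $J=\partial\psi/\partial z$, so that $\partial u/\partial z=PJ/\|\psi\|$. By Sylvester's determinant identity and (B.3),

$$\det\frac{\partial T}{\partial z}=\det\Big(I_n-\frac{\theta PJP}{\|\psi\|}\Big)=\det\Big(I_n+\theta c\,\frac{PVP}{L}\Big).$$

The eigenvalues of $PVP/L$ lie in $[0,1]$ and sum to $\hat m_\circ$. Since $1+\alpha x\ge(1+x)^\alpha$ for $\alpha\in[0,1]$ and $x>-1$, the determinant is at least $(1+\theta c)^{\hat m_\circ}$.

For an injective map that is differentiable at every point of a measurable set $E$, the area formula [12, 263D] gives $\int_E|\det\partial T|\,k\circ T=\int_{T(E)}k$. The lemma follows. ∎

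*Proof of Theorem 2.4.* Apply Lemma B.3 with $w=0$ and $k=\varphi_n$, the $N(0,I_n)$ density. Since $\varphi_n(T(z))=\varphi_n(z)e^{\theta B-\theta^2/2}$, this gives (2.1).

By Markov's inequality, $S_\theta<\theta$ with probability at least $1-e^{-\theta^2/2}$. When $\hat m_\circ>0$, this event is $\theta c<e^{\theta(\theta-B)/\hat m_\circ}-1$, which gives the lower endpoint in (2.2). The sign symmetry of Appendix A gives the upper endpoint. ∎

### B.3 Proof of Proposition A.1

Let $E\subseteq D$ be the event in the proposition, viewed as a set of values of $z$. We may assume that it is nonempty. Fix $\tilde z\in E$ and let

$$E'=\{z\in E:F(\varepsilon,z)\le F(\varepsilon,\tilde z)\}.$$

It suffices to bound the conditional probability of $E'$, since $E$ is an increasing countable union of such sets.

The vector $\tilde u$ is fixed, so $Z=\tilde u^\top z$ is standard normal. Take $w=\tilde u$ in Lemma B.3 and put

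$$Z'=\tilde u^\top T(z)=Z+\theta(1-u^\top\tilde u).$$

Expanding $\|T(z)\|^2$ gives $\varphi_n(T(z))=\varphi_n(z)e^{\theta(B-Z')}$. With $k(z)=\varphi_n(z)e^{-\theta|\tilde u^\top z-q|}$, the lemma yields, conditionally on $(X_0,\varepsilon)$,

$$\mathbb E\,e^{\theta(S_\theta-Z'-|Z'-q|)}\le\mathbb E\,e^{-\theta|Z-q|}\le\frac{2\theta}{\theta^2-q^2}\,\varphi(q).\tag{B.4}$$

The last step uses $\varphi(q+x)\le\varphi(q)e^{-qx}$.

Now let $z\in E'$ with $Z\le q$. We have $1+\theta c>0$ and $|\tilde B|\le b$, so (B.2) gives

$$Z'-q\le(1+\theta c)(Z-q)+\theta c\,(q-\tilde B)\le\theta(b+|q|)|c| .$$

By the definition of $E$, it follows that $S_\theta\ge q+2(Z'-q)_+=Z'+|Z'-q|$. The integrand on the left of (B.4) is therefore at least one on $E'\cap\{Z\le q\}$. Adding $\mathbb P(Z>q)=\bar\Phi(q)$ and integrating over $(X_0,\varepsilon)$ completes the proof. ∎

## Appendix C. Proof of the lower bound

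We add to a quadratic penalty a fast oscillation, switched on only when $\hat\beta_1$ is on one side of a threshold. It barely moves $\hat\beta$, but makes $\hat m$ fluctuate by order $\sqrt n$. The invariance of averaged determinants under such oscillations is familiar from the calculus of variations [1]; see also [6].

### C.1 Construction

Let $p=\lceil Km\rceil$ for a large absolute constant $K$. Take $n=2p$, $\beta=0$ and $a=b\sqrt n/4$. Write $X=(z,X')$ and

$$V'=(I_n+X'X'^\top/n)^{-1},\qquad\bar N=\mathbb E\operatorname{tr}V',\qquad v_*=-a/(1+\bar N).$$

Let $W$ be a periodic $C^1$ function with $W''=1$ on half of each period and $W''=-1$ on the other half. For $\eta>0$, let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,v_*-\eta]$ and to $0$ on $[v_*,\infty)$. With $G_0=\operatorname{diag}(1,n,\dots,n)$, define

$$ng_0(v)=av_1+\tfrac12v^\top G_0v,\qquad ng_\omega(v)=ng_0(v)+\frac{n\chi(v_1)}{2\omega^2}\sum_{k\ge2}W(\omega v_k).$$

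For $s\in\{-1,1\}^{p-1}$, let $\Delta_s=\frac n2\operatorname{diag}(0,s)$. As $\omega\to\infty$ with $n$ and $\eta$ fixed, $\nabla g_\omega\to\nabla g_0$ uniformly. Outside a null set, and uniformly in $v$,

$$n\nabla^2g_\omega(v)=G_0+\chi(v_1)\Delta_{s(v)}+O(1/\omega),\qquad s(v)=(W''(\omega v_k))_{k\ge2}.$$

Thus $g_\omega$ is strongly convex for large $\omega$, and its estimator tends to the estimator $\hat\beta^0$ for $g_0$. For either penalty, almost surely,

$$V=I_n-X\big(X^\top X+n\nabla^2g(\hat\beta)\big)^{-1}X^\top,\qquad\|\psi\|\,\xi_1=a+(1+\hat m)\hat\beta_1+O(\omega^{-2}),\tag{C.1}$$

with no error term for $g_0$. In particular $\hat m\ge n-p\ge m$.

Let $\mathcal G$ be the event that the spectrum of $X^\top X/n$ lies in $[1/20,4]$. It has probability at least $1-Ce^{-c_0n}$ by [9, Theorem II.13]. Given $X$, the vector $\hat\beta^0=(X^\top X+G_0)^{-1}(X^\top\varepsilon-ae_1)$ is Gaussian. By the Schur complement formula,

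$$\mathbb E[\hat\beta_1^0\mid X]=-\frac{a}{1+z^\top V'z},\qquad\operatorname{Var}(\hat\beta_1^0\mid X)\asymp\frac1n\ \text{ on }\mathcal G.\tag{C.2}$$

Moreover $\|\psi\|B_1=a+\hat\beta_1+O(\omega^{-2})$, and $\|\psi\|^2$ is bounded below by a $\chi^2_{n-p}$ variable. Hence $\mathbb P(|B_1|>b)\le Ce^{-c_0n}$ for $g_0$, and for $g_\omega$ when $\omega$ is large.

### C.2 Fluctuations of the trace

Let $V_s=I_n-X(X^\top X+G_0+\Delta_s)^{-1}X^\top$ and $N_s=\operatorname{tr}V_s$. Define $V_0$ and $N_0$ in the same way without $\Delta_s$. Given $X$, put

$$\pi(s)=2^{1-p}\,\frac{\det(X^\top X+G_0+\Delta_s)}{\det(X^\top X+G_0)} .$$

The determinant is affine in each $s_k$, so $\pi$ is a probability distribution.

**Lemma C.1.** *On $\mathcal G$, we have $\pi\{N_s\le N_0-c_0\sqrt n\}\ge c_0$.*

*Proof.* With $G=G_0+\Delta_s$,

$$\det(X^\top X+G)\det(I_n+xV_s)=(1+x)^{n-p}\det\big(X^\top X+(1+x)G\big).$$

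The right side is affine in each $s_k$, and so is the adjugate of $X^\top X+G$. Averaging over $s$ gives

$$\mathbb E_\pi\det(I_n+xV_s)=\det(I_n+xV_0),\qquad\mathbb E_\pi V_s=V_0 .$$

Comparing coefficients of $x^2$ yields $\operatorname{Var}_\pi N_s=\mathbb E_\pi\|V_s-V_0\|_F^2$. Now

$$V_s-V_0=X(X^\top X+G)^{-1}\Delta_s(X^\top X+G_0)^{-1}X^\top .$$

On $\mathcal G$, the factors on either side of $\Delta_s$ have $p$ singular values of order $n^{-1/2}$. Also $\|\Delta_s\|_F^2=n^2(p-1)/4$. So $Y=(N_s-N_0)/\sqrt n$ is centered with variance at least $c_0$.

Taking $x=\pm n^{-1/2}$ in the averaged identity gives $\mathbb E_\pi e^{\pm Y}\le e$. Hölder's inequality then gives $\mathbb E_\pi Y_-=\frac12\mathbb E_\pi|Y|\ge c_0$. The Paley–Zygmund inequality applied to $Y_-$ completes the proof. ∎

### C.3 Proof of Theorem 2.2

Given $X$, the estimator for $g_\omega$ solves $H_\omega(\hat\beta)=X^\top\varepsilon$, where $H_\omega(v)=X^\top Xv+n\nabla g_\omega(v)$ is bi-Lipschitz. It therefore has density $f(H_\omega(v))\det\partial H_\omega(v)$, with $f$ the $N(0,X^\top X)$ density.

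By periodicity, the indicator of $\{v:s(v)=s\}$ converges weakly to $2^{1-p}$ as $\omega\to\infty$. Hence $(\hat\beta,s(\hat\beta))$ converges in law, and its first component has limit $\hat\beta^0$. On $\{\hat\beta_1^0<v_*-\eta\}$, the limiting signs have conditional law $\pi$ and the limit of $\hat m$ is $N_s$. On $\{\hat\beta_1^0>v_*\}$, the limit of $\hat m$ is $N_0$.

Set $v_s=-a/(1+N_s)$ and $v_0=-a/(1+N_0)$, with $s\sim\pi$ independent of $\hat\beta^0$ given $X$. By (C.1),

$$\liminf_{\eta\to0}\liminf_{\omega\to\infty}\mathbb P_{g_\omega}(\xi_1\ge0)-\mathbb P_{g_0}(\xi_1\ge0)\ \ge\ \mathbb P(v_s\le\hat\beta_1^0<v_*)-\mathbb P(v_0\le\hat\beta_1^0<v_*).\tag{C.3}$$

We bound the subtracted term first. Since $V_0^{-1}=V'^{-1}+zz^\top$, we have $|N_0-\operatorname{tr}V'|\le1$. The gradient of $X'\mapsto\operatorname{tr}V'$ is $-2V'^2X'/n$, whose Frobenius norm is at most one. The Gaussian Poincaré inequality gives $\mathbb E|N_0-\bar N|\le C$, and hence $\mathbb E|v_0-v_*|\le Cb\,n^{-3/2}$. By (C.2), the subtracted term is at most $Cb/n$.

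For the other term, note that with probability at least $1/2$ the event $\mathcal G$ holds together with $|N_0-\bar N|\le C$ and $|z^\top V'z-\bar N|\le C\sqrt n$. For such $X$, the mean in (C.2) is within $Cb/n\le C/\sqrt n$ of $v_*$. So the conditional density of $\hat\beta_1^0$ is at least $c_0\sqrt n$ on $[v_*-b/n,v_*]$. By Lemma C.1, $v_s\le v_*-c_0b/n$ with conditional probability at least $c_0$. The first term on the right of (C.3) is thus at least $c_0b/\sqrt n$.

Choosing $K$ large, then $\eta$ small, then $\omega$ large, we obtain

$$\mathbb P_{g_\omega}(\xi_1\ge0)+\mathbb P_{g_0}(\xi_1\le0)\ge1+c_0b/\sqrt n .$$

One of the two probabilities is at least $\frac12+\frac12c_0b/\sqrt n$. If it is the second, apply the sign symmetry of Appendix A. Removing the event $\{|B_1|>b\}$ costs at most $Ce^{-c_0n}$. Since $\hat m\ge m$ almost surely and $n\asymp m$, the theorem follows. ∎

## References

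1. J. M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Rational Mech. Anal.* 63, 1977.
2. P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. arXiv:2204.06990.
3. P. C. Bellec and T. Koriyama. Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.
4. P. C. Bellec, Y. Shen and C.-H. Zhang. Asymptotic normality of robust M-estimators with convex penalty. arXiv:2107.03826.
5. P. C. Bellec and C.-H. Zhang. De-biasing convex regularized estimators and interval estimation in linear models. arXiv:1912.11943.
6. B. Dacorogna. *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.
7. E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 2018.
8. M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. arXiv:2007.13716.
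9. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
10. D. Donoho and A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166, 2016.
11. N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.* 110, 2013.
12. D. H. Fremlin. *Measure Theory*, vol. 2. Torres Fremlin, 2001.
13. P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.
14. A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2014.
15. R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.
16. Student. The probable error of a mean. *Biometrika* 6, 1908.
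17. J. E. Taylor. A Gaussian kinematic formula. *Ann. Probab.* 34, 2006.
18. S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 2014.
19. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
20. C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 2014.
21. Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109, 2014.
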